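\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Threshold for Beating the Square-Root Rate of Distributed Randomized PageRank by Link-Independent Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed randomized PageRank algorithm (DRPA) of Ishii and Tempo activates pages independently, and its error after $k$ steps is of order $k^{-1/2}$. We ask when this exponent can be improved by another activation schedule, random or deterministic, that may depend on $k$ and on the number $n$ of pages but not on the links. Fix the damping parameter and $\tau>0$, put $k=\lceil\exp(n^\tau)\rceil$, and let $n\to\infty$. We prove that the minimax root-mean-square error is $k^{-1/2+o(1)}$ if and only if $\tau\le1$. For weighted links and $1<\tau<1.1$, the best possible gain in the exponent is of order $\tau-1$. The proofs use positive semidefinite tensor products, dictionary coding, and vector balancing.
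\end{abstract}

\section{Introduction}

PageRank \cite{BP} scores the pages of a web by the links between them. Let the web be a directed graph $\mathscr G$ on the pages $1,\dots,n$, where $n\ge3$ and page $j$ has $n_j\ge1$ outgoing links. Its \emph{link matrix} $A=[a_{ij}]$ has $a_{ij}=1/n_j$ if $j$ links to $i$, and $a_{ij}=0$ otherwise. For $\alpha\in(0,1)$, the PageRank value is
\begin{align}
x^*=\frac{\alpha}{n}\sum_{d\ge0}(1-\alpha)^dA^d\mathbf 1.\label{pr}
\end{align}

In the DRPA of Ishii and Tempo \cite{IT}, one page at a time exchanges values with its neighbors, and $x^*$ is estimated by a time average. The active pages are uniform, independent and identically distributed (iid). The mean-square error after $k$ steps is $O(n/k)$ \cite{IT}. Zhao, Chen, and Fang \cite{ZCF} obtained the almost sure rate $o(k^{-1/2+\epsilon})$, and proposed dependent randomization and the role of $n$ for further study. Related schemes are treated in \cite{LC}\cite{RFTI}. Different update rules can converge exponentially \cite{YTQ}\cite{DF}\cite{SI}. Here we keep the update rule and the averaging, and vary only the order of activations.

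There is reason to expect that a better order exists. Markov chain quasi-Monte Carlo replaces iid inputs by deterministic ones \cite{CDO}\cite{DRZ}, and reaches sampling errors close to $1/k$ under contraction and regularity assumptions \cite{Chen}\cite{Liu}. Self-balancing rules do likewise for a given finite distribution or chain \cite{MR}\cite{DA}. These faster rates concern a fixed system as $k\to\infty$. A schedule for DRPA, however, should serve all $2^{\Theta(n^2)}$ webs, since no page knows the whole graph. So we ask: \emph{for how many steps does iid activation have the best exponent among schedules that do not know the links?}

We show that, for fixed $\alpha$ and large $n$, the answer is $\exp(n^{1+o(1)})$. For $n^3\le k\le n^{cn}$, every such schedule has root-mean-square error at least $n^{-3}k^{-1/2-o(1)}$ on some web. For fixed $\epsilon\in(0,1]$ and any given $k\ge\exp(n^{1+\epsilon})$, one deterministic schedule has error at most $k^{-1/2-c\epsilon}$ on all webs. Thus the improvement begins while $k$ is still far smaller than the number of webs. The second result is an existence theorem and gives no efficient construction. We know of no earlier bound of either kind.

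Section II describes DRPA and states the main results, and Section III proves them. Section IV treats weighted links, and Section V lists open problems.

{\em Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm and its induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. A stochastic matrix is nonnegative with unit column sums. The all-ones vector and matrix are $\mathbf 1$ and $S$, the unit vectors are $e_i$, and $\otimes$ is the Kronecker product. Positive semidefinite is abbreviated to psd. The positive constants $c$ and $C$ depend only on $\alpha$ and may change from line to line.

\section{Distributed PageRank Algorithm with a General Schedule}

Let $A$ be a stochastic matrix. The local matrices $A_1,\dots,A_n$ of \cite{IT} are given by
\begin{align}
A_ie_i=Ae_i,\qquad A_ie_j=a_{ij}e_i+(1-a_{ij})e_j\quad(j\ne i).\label{Ai}
\end{align}
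They describe the motion of a particle. When page $i$ is activated, a particle at $i$ follows a random outgoing link, and a particle at $j\ne i$ moves to $i$ with probability $a_{ij}$ and otherwise stays.

A \emph{word} is a sequence of pages $\theta(0),\dots,\theta(k-1)$, called its letters. DRPA driven by this word is
\begin{align}
x_{l+1}=\rho A_{\theta(l)}x_l+\frac{1-\rho}{n}\mathbf 1,\qquad
\overline x_k=\frac1k\sum_{l=0}^{k-1}x_l,\label{drpa}
\end{align}
where $1-\rho=\frac{2\alpha}{n-\alpha(n-2)}$ and $x_0=\mathbf 1/n$. We shall often use
\begin{align}
\frac{2}{1-\rho}\le\frac n\alpha,\qquad \rho^n\ge e^{-2\alpha/(1-\alpha)}.\label{rho}
\end{align}
With $\nu_{l,d}=(1-\rho)\rho^d$ for $d<l$ and $\nu_{l,l}=\rho^l$, we have
\begin{align}
x_l=\sum_{d=0}^{l}\nu_{l,d}\,A_{\theta(l-1)}\cdots A_{\theta(l-d)}x_0.\label{expand}
\end{align}

\begin{lemma}\label{basic}
(cf. \cite{IT}) We have $\frac1n\sum_iA_i=(1-\frac2n)I+\frac2nA$. If the letters are iid and uniform, then $\|Ex_l-x^*\|_1\le2\rho^l$ and $(E\|\overline x_k-x^*\|^2)^{1/2}\le 2n/(\alpha\sqrt k)$.
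\end{lemma}

{\em Proof:} The identity follows from (\ref{Ai}). It shows that $x^*$ is the fixed point of the mean recursion, which contracts $\|\cdot\|_1$ by the factor $\rho$. Hence the mean of $k(\overline x_k-x^*)$ has norm at most $n/\alpha$. Changing one letter changes this vector by at most $n/\alpha$. Orthogonality of martingale differences then bounds its second moment by $(k+1)(n/\alpha)^2$. \hfill$\blacksquare$

\begin{definition}
A \emph{schedule} is a probability law on words of length $k$. It may depend on $n$, $k$, and $\alpha$, but not on $A$. The minimax error is
\[
e(n,k)\triangleq\inf_{\text{schedules}}\ \sup_{A}\ \big(E\|\overline x_k-x^*\|^2\big)^{1/2},
\]
where $A$ ranges over link matrices. We write $\hat e(n,k)$ when $A$ ranges over all stochastic matrices.
\end{definition}

Deterministic orders, Markov chains, and random reshuffling are all schedules. By Lemma \ref{basic}, $e(n,k)\le\hat e(n,k)\le2n/(\alpha\sqrt k)$.

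\begin{theorem}\label{lower}
If $n\ge n_0(\alpha)$ and $n^3\le k\le n^{cn}$, then
\[
e(n,k)\ge n^{-3}\,k^{-\frac12-\frac{C}{\ln n}}.
\]
This holds even if only webs with out-degrees at most three and without self-links are allowed.
\end{theorem}

\begin{theorem}\label{upper}
If $\epsilon\in(0,1]$, $n\ge n_0(\alpha,\epsilon)$, and $k\ge\exp(n^{1+\epsilon})$, then there is a word of length $k$ such that
\[
\|\overline x_k-x^*\|\le k^{-\frac12-c\epsilon}\quad\text{for every stochastic matrix }A.
\]
\end{theorem}

Together with Lemma \ref{basic}, the two theorems locate the threshold.

\begin{corollary}
Fix $\alpha\in(0,1)$ and $\tau>0$, and let $k=\lceil\exp(n^\tau)\rceil$. Then $e(n,k)=k^{-1/2+o(1)}$ as $n\to\infty$ if and only if $\tau\le1$. The same is true of $\hat e(n,k)$.
\end{corollary}

\begin{remark}
Starting from another probability vector changes $\overline x_k$ by at most $n/(\alpha k)$, so the corollary does not depend on the choice of $x_0$.
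\end{remark}

\section{Error Analysis}

We begin with the published results that the proofs use.

\begin{proposition}\label{conc}
(\cite{McD}\cite{Hoe}) Let $F$ be a function of $N$ independent variables that changes by at most $L$ when one variable is changed. Then $\mathbb P\{|F-EF|\ge y\}\le2\exp(-2y^2/(NL^2))$ for $y>0$. The same bound, with $L=1$, holds for the sum of $N$ draws without replacement from a population of zeros and ones.
\end{proposition}

\begin{proposition}\label{ban}
(\cite{Ban}) Let $v_1,\dots,v_N$ be vectors of Euclidean norm at most one, and let $\mathcal K$ be a convex body of standard Gaussian measure at least $1/2$. Then $\sum_i\sigma_iv_i\in5\mathcal K$ for some signs $\sigma_i=\pm1$.
\end{proposition}

Taking for $\mathcal K$ an intersection of slabs with a large ball, we obtain, for any finite set $\mathcal Y$ of vectors, signs such that
\begin{align}
\Big|\Big\langle y,\sum_i\sigma_iv_i\Big\rangle\Big|\le5\sqrt{2\ln(8|\mathcal Y|)}\,\|y\|,\qquad y\in\mathcal Y.\label{slab}
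\end{align}

\subsection{The lower bound}

For $i\ne j$, let $\mathscr G_{ij}$ be the web in which $i$ links only to $j$ and the pages other than $i$ form a fixed directed cycle. Call a word \emph{regular} if its error $\|\overline x_k-x^*\|$ is at most $(1-\alpha)/(2n)$ on every $\mathscr G_{ij}$. Let $N_i(u,v)$ be the number of activations of $i$ strictly between steps $u$ and $v$. Let $m$ be the largest multiple of $8$ not exceeding $(1-\alpha)n/8$.

A \emph{chain} is a sequence $p=(p_0,\dots,p_{s+1})$ of distinct pages. A \emph{passage} of $p$ is a sequence of steps $u_1<\dots<u_{s+1}\le k-2$ with the following properties, where $C_0=C_0(\alpha)$ is a sufficiently large constant.
\begin{itemize}
\item[P1)] $\theta(u_{t+1})=p_t$ for $0\le t\le s$.
\item[P2)] For $1\le t\le s$, the number of distinct pages activated strictly between $u_t$ and $u_{t+1}$ lies in $[m/2,m]$, and $p_t$ is not among them.
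\item[P3)] $u_{s+1}-u_1\le C_0ns$ and $\sum_{t=1}^sN_{p_{t+1}}(u_t,u_{t+1})\le C_0s$.
\end{itemize}

\begin{lemma}\label{pass}
Let $n\ge n_0(\alpha)$, $k\ge n^3$, and $2\le s+1\le m/8$. For a regular word, the expected number of passages of a uniformly random chain is at least $e^{-Cs}k/n^2$.
\end{lemma}

{\em Proof:} Choose $l$ uniformly in $\{0,\dots,k-1\}$ and then $d$ with probability $\nu_{l,d}$. On $\mathscr G_{ij}$ we have $x_i^*=\alpha/n$. By (\ref{expand}), $n(\overline x_k)_i$ is the probability that neither $i$ nor $j$ is activated in $[l-d,l-1]$. By regularity this probability is at most $(1+\alpha)/2$. Averaging over $i\neq j$ shows that the interval contains at least $(1-\alpha)n/4$ distinct pages on average.

Cut the word into blocks from left to right, closing a block as soon as it contains $m$ distinct pages. Let $b$ be the number of closed blocks. An interval that contains no closing step has fewer than $m$ distinct pages. The random interval contains any given step with probability at most $1/(k(1-\rho))$. Therefore
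\[
\frac{(1-\alpha)n}{4}\le m+\frac{nb}{k(1-\rho)},
\]
which gives $b\ge ck/n\ge2(s+1)$.

For $1\le i\le b-s-1$, consider the total length of blocks $i+1,\dots,i+s$. These totals sum to at most $sk$. So at least $b/4$ values of $i$ have a total of at most $4sk/b\le Cns$. For such an $i$, let $u_1$ be the closing step of block $i$ and put $p_0=\theta(u_1)$.

Suppose that $u_t$, with $t\le s$, has been chosen no later than the end of block $i+t-1$. Rank the pages by their first activation after $u_t$. The first $m$ of them appear by the end of block $i+t$. Choose $p_t$ with rank in $(m/2,m]$, and let $u_{t+1}$ be its first activation after $u_t$. In this choice exclude the pages already used and, if $t\ge2$, the pages $j$ with $N_j(u_{t-1},u_t)>8(u_t-u_{t-1})/m$. Each exclusion removes at most $m/8$ pages, so at least $m/4$ choices remain. Finally choose any $p_{s+1}$ subject to the same two exclusions.

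Every outcome satisfies P1)--P3). We have found at least $(b/4)(m/4)^{s+1}$ pairs of a chain and a passage, and there are at most $n^{s+2}$ chains. \hfill$\blacksquare$

We next arrange the outputs of DRPA on many webs into a sum of psd matrices, whose terms cannot cancel. This use of positivity is in the spirit of Welch's bound \cite{Wel} and of Alon's bound for small sample spaces \cite{Alon}.

{\em Proof of Theorem \ref{lower}:} Put $s=\lceil2\ln(kn^6)/\ln n\rceil$. Since $k\ge n^3$, we have $s\le7\ln k/\ln n$. Hence $s+1\le m/8$ if the constant in $k\le n^{cn}$ is small.

\emph{Step 1: the webs.} For each chain $p$, fix $s$ further pages $q_1,\dots,q_s$. The remaining $h=n-2s-2$ pages form the \emph{pool} $P$ and are joined in a directed cycle. Fix $o\in P$. For $\mathbf j,\mathbf j'\in P^s$, define $\mathscr G(p,\mathbf j,\mathbf j')$ by adding the links $p_0\to p_1$, $p_{s+1}\to o$, and, for $1\le t\le s$,
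\[
q_t\to p_t,\qquad
p_t\to\begin{cases}p_{t+1},\ j_t,\ j_t'&\text{if }j_t\ne j_t',\\ p_{t+1},\ j_t,\ q_t&\text{if }j_t=j_t'.\end{cases}
\]
The web $\mathscr G'(p,\mathbf j,\mathbf j')$ is the same, except that $p_0$ links to $o$ instead of $p_1$.

Draw a random web as follows. With probability $1/2$ take a uniform $\mathscr G_{ij}$. Otherwise choose $p,\mathbf j,\mathbf j'$ uniformly, and take $\mathscr G$ or $\mathscr G'$ with equal probability. Fix a word, and let $\Delta^2$ be its mean squared error on this random web. It suffices to prove the stated bound for $\Delta$, because we may then average over any schedule. If the word is not regular, then $\Delta\ge cn^{-2}$ and we are done. Assume that it is regular.

\emph{Step 2: a product formula.} For fixed $p$, take the value of $(\overline x_k)_{p_{s+1}}$ on $\mathscr G$ minus its value on $\mathscr G'$. No page links to $p_0$, and no particle leaves the pool. So in (\ref{expand}) this difference counts exactly the particles that start at $p_0$ in $\mathscr G$. Classify them by the steps $\mathbf u=(u_1,\dots,u_{s+1})$ at which they first enter $p_1,\dots,p_{s+1}$. By the Markov property, the difference equals
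\begin{align}
\sum_{\mathbf u}\mu_{\mathbf u}\prod_{t=1}^sK_t(u_t,u_{t+1})_{j_tj_t'}.\label{prod}
\end{align}
Here $K_t(u,v)_{jj'}$ is the probability that a particle entering $p_t$ at step $u$ enters $p_{t+1}$ at step $v$, when $(j_t,j'_t)=(j,j')$. The weights $\mu_{\mathbf u}\ge0$ do not depend on $\mathbf j,\mathbf j'$. If $\mathbf u$ is a passage, the term of (\ref{expand}) with $l=u_{s+1}+1$ and $l-d=u_1$ gives
\begin{align}
\mu_{\mathbf u}\ge\frac{(1-\rho)\rho^{u_{s+1}-u_1+1}}{nk}\ge\frac{e^{-Cs}}{n^2k},\label{mu}
\end{align}
by P1), P3), and (\ref{rho}).

\emph{Step 3: positivity.} Fix $t,u,v$, and write $N_j=N_j(u,v)$ and $\xi_j=(2/3)^{N_j}$ for $j\in P$. Put $\lambda=\frac13(2/3)^{N_{p_{t+1}}}$ if $N_{p_t}=0$ and $\theta(v)\in\{p_t,p_{t+1}\}$, and $\lambda=0$ otherwise. Then
\begin{align}
(K_t)_{jj'}=\lambda\xi_j\xi_{j'}\ \ (j\ne j'),\qquad (K_t)_{jj}\ge\tfrac23\lambda\xi_j.\label{K}
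\end{align}
The equality follows from (\ref{Ai}). For the inequality assume $\lambda>0$, and let $(y,y')$ be the probabilities of being at $p_t$ and $q_t$. An activation of $j$ or $p_{t+1}$ replaces them by $(\frac23y,y')$. An activation of $q_t$ replaces them by $(\frac23y+y',\frac13y)$, which preserves the total and leaves at least $2/3$ of it at $p_t$. Splitting the interval at the last activation of $q_t$, if there is one, gives $y\ge\frac23(2/3)^{N_j+N_{p_{t+1}}}$ just before step $v$. This proves (\ref{K}).

Let $\widetilde K_t$ be $K_t$ with its diagonal multiplied by $3/2$. Since $\xi_j\ge\xi_j^2$, it is the sum of $\lambda\xi\xi^\top$ and a nonnegative diagonal matrix. Thus
\[
Y\triangleq\sum_{\mathbf u}\mu_{\mathbf u}\bigotimes_{t=1}^s\widetilde K_t(u_t,u_{t+1})
\]
is a sum of psd matrices of order $h^s$.

By (\ref{pr}), the same differences and rescaling, applied to $x^*$, give $Y^*=\frac{\alpha(1-\alpha)}{n}(\kappa S+\kappa'I)^{\otimes s}$, where
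\[
\kappa=\frac{1-\alpha}{3},\qquad \kappa+\kappa'=\frac32\cdot\frac{1-\alpha}{3-(1-\alpha)^2}.
\]
In particular $0\le\kappa'\le1$. Each entry of $Y-Y^*$ is bounded in absolute value by $(3/2)^s$ times the sum of the errors on $\mathscr G$ and $\mathscr G'$. Writing $E_p$ for the average over chains, we get
\begin{align}
E_p\|Y-Y^*\|_F^2\le8(3h/2)^{2s}\Delta^2.\label{YY}
\end{align}

\emph{Step 4: centering.} Let $\Pi=I-S/h$ and $\boldsymbol\Pi=\Pi^{\otimes s}$. Since $\Pi S=0$,
\begin{align}
\|\boldsymbol\Pi Y^*\boldsymbol\Pi\|_F\le h^{s/2}.\label{true}
\end{align}
In each interval of a passage, at least $m/2-(2s+2)\ge m/4$ pool pages are activated and at least $h/2$ are not. Hence
\begin{align}
\|\Pi\xi\|^2=\frac1h\sum_{j<j'}(\xi_j-\xi_{j'})^2\ge\frac{m}{72}\ge ch,\label{var}
\end{align}
and so $\|\Pi\widetilde K_t\Pi\|_F\ge c\lambda h$. By P1)--P3), the product of the $s$ factors $\lambda$ along a passage is at least $e^{-Cs}$.

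Psd matrices have nonnegative Frobenius inner products. We may therefore expand the square below and keep only the diagonal terms that come from passages. Lemma \ref{pass} and (\ref{mu}) yield
\begin{align}
E_p\|\boldsymbol\Pi Y\boldsymbol\Pi\|_F^2\ge e^{-Cs}\,\frac{k}{n^2}\cdot\frac{h^{2s}}{n^4k^2}.\label{emp}
\end{align}
Projection does not increase the Frobenius norm. So (\ref{YY}), (\ref{true}), (\ref{emp}), and the triangle inequality give
\begin{align}
\sqrt8\,(3/2)^s\Delta\ge e^{-Cs}n^{-3}k^{-1/2}-h^{-s/2}.\label{final}
\end{align}
Our choice of $s$ ensures $n^{-s/4}\le n^{-3}k^{-1/2}$, and $h\ge n/2$. For large $n$, the last term of (\ref{final}) is thus at most half of the term before it. Since $s\le7\ln k/\ln n$, the theorem follows. \hfill$\blacksquare$

\subsection{The upper bound}

We show that the states of all webs, viewed as functions of the word, lie close to one linear space of small dimension. We then balance that space exactly enough and let the small remainder behave like noise.

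For a string $w=w_1\cdots w_{|w|}$ over $\{0,\dots,n\}$ and matrices $Q_0,\dots,Q_n$, write $Q_w=Q_{w_1}\cdots Q_{w_{|w|}}$. The next lemma, which explains why the threshold involves $n$ rather than $n^2$, uses a parsing argument of Ziv--Lempel type \cite{ZL}.

\begin{lemma}\label{count}
For $\delta\in(0,1)$, let $W(\delta)$ be the set of strings $w$ for which there exist nonnegative $n\times n$ matrices $Q_0,\dots,Q_n$ with $\|\sum_iQ_i\|_1\le\frac12$ and $\|Q_w\|_1\ge\delta$. For $1<J\le n$,
\[
\ln|W(\delta)|\le4\Big(2nJ+1+\frac{\ln(1/\delta)}{\ln J}\Big)\ln n.
\]
\end{lemma}

{\em Proof:} Take $w\in W(\delta)$ and matrices that witness this. For every probability vector $x$, summing over all strings $v$ gives
\begin{align}
\sum_v\|Q_vx\|_1=\sum_{M\ge0}\Big\|\Big(\sum_iQ_i\Big)^Mx\Big\|_1\le2.\label{mass}
\end{align}
Hence $\sum_v\|Q_v\|_1\le2n$, and the dictionary $\{v:\|Q_v\|_1\ge1/J\}$ has at most $2nJ$ members. It contains the empty string and all prefixes of its members.

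Repeatedly remove from $w$ its shortest prefix that is not in the dictionary, until a member of the dictionary remains. Each removed phrase $v$ has $\|Q_v\|_1<1/J$. By submultiplicativity there are at most $\ln(1/\delta)/\ln J$ such phrases.

To describe $w$, list the nonempty dictionary members in order of length, then the phrases, then the remainder. Each nonempty item is an earlier dictionary member followed by one symbol. Allowing a blank for padding, an item has at most $2nJ(n+1)+1\le n^4$ possible descriptions. The bound follows. \hfill$\blacksquare$

\begin{lemma}\label{approx}
Let $L\ge1$, $T\ge2$, and $1<J\le n$. There is a linear space $\mathcal U_0$ of real functions of $L$ letters, with
\[
\ln\dim\mathcal U_0\le12nJ\ln n+C\,\frac{\ln n}{\ln J}\,\ln T,
\]
such that, for every stochastic $A$, each coordinate of $x_L$ is within $1/T$ of $\mathcal U_0$ in $L^2$ under iid uniform letters.
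\end{lemma}

{\em Proof:} In (\ref{expand}), the terms with $d>d_0\triangleq\ln(2T)/(1-\rho)$ have total weight at most $1/(2T)$. We discard them.

Put $B_0=A$ and $\omega_0=2/n$. For $i\ge1$, put $B_i=A_i-I$ and $\omega_i(\theta)=I_{[\theta=i]}-1/n$. Lemma \ref{basic} gives $A_\theta=(1-\frac2n)I+\sum_{i=0}^n\omega_i(\theta)B_i$. Therefore $A_{\theta(L-1)}\cdots A_{\theta(L-d)}=\sum_w\Psi_{w,d}B_w$, where
\[
\Psi_{w,d}=\Big(1-\frac2n\Big)^{d-|w|}\sum_{L>t_1>\dots>t_{|w|}\ge L-d}\ \prod_j\omega_{w_j}(\theta(t_j)).
\]
These functions do not depend on $A$. We claim that, for real $c_w$,
\begin{align}
\Big\|\sum_wc_w\Psi_{w,d}\Big\|_{L^2}^2\le2e^{480d/n}\sum_w100^{-|w|}c_w^2.\label{chaos}
\end{align}

First consider one class of strings, namely those of length $M=a+b$ whose $a$ nonzero symbols occupy prescribed positions. Group the terms by the set of $a$ steps assigned to these symbols. Different groups are orthogonal, since $E\omega_i=0$ for $i\ge1$. Within a group, summing over the steps assigned to the zeros produces a common factor of at most $\binom db(2/n)^b$. The covariance matrix of $(\omega_1,\dots,\omega_n)$ is at most $I/n$. So the contribution of the class has squared norm at most
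\[
\binom da n^{-a}\Big[\binom db\Big(\frac2n\Big)^b\Big]^2\sum c_w^2\le e^{480d/n}400^{-M}\sum c_w^2,
\]
with the sums taken over the class. Here we used $y^j/j!\le e^{\beta y}\beta^{-j}$ with $\beta=400$ and with $\beta=20$. There are $2^M$ classes of length $M$, and $\sum_M2^M4^{-M}=2$. The triangle and Cauchy--Schwarz inequalities now give (\ref{chaos}).

Let $Q_i=|B_i|/10$, with absolute values taken entrywise. By (\ref{Ai}), the column sums of $\sum_{i=0}^n|B_i|$ are at most $1+2+2=5$, so $\|\sum_iQ_i\|_1\le\frac12$. Take $\delta=\frac14(2T)^{-2-240/\alpha}$, and let $\mathcal U_0$ be spanned by the functions
\[
\sum_{d\le\min(d_0,L)}\nu_{L,d}\Psi_{w,d},\qquad w\in W(\delta).
\]
If $w\notin W(\delta)$, a coordinate $c_w$ of $B_wx_0$ satisfies $10^{-|w|}|c_w|\le\|Q_wx_0\|_1<\delta$. By (\ref{mass}), (\ref{chaos}), and (\ref{rho}), these strings together contribute at most $2e^{240d_0/n}\sqrt\delta\le1/(2T)$ in $L^2$. Lemma \ref{count} bounds the dimension. \hfill$\blacksquare$

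The balancing step uses repeated halving \cite{LSV}. As in \cite{HSSZ}, we append unit vectors so that the remainder is controlled as well.

\begin{lemma}\label{select}
Let $\zeta$ be a random variable with finitely many values, let $D,T\ge1$, and let $\mathcal U$ be a linear space of functions of $\zeta$ with dimension at most $D$. For $1\le j\le N$ and $f$ in a finite set $\mathcal F$, let $G_{j,f}$ be a function of $\zeta$ with $|G_{j,f}|\le T$. Suppose that for each $f$ there is $g_f\in\mathcal U$ with $E(G_{j,f}-g_f)^2\le1$ for all $j$. Then there are values $z_1,\dots,z_N$ of $\zeta$ such that, for all $f$,
\[
\Big|\sum_j\big(G_{j,f}(z_j)-EG_{j,f}\big)\Big|\le C\ln(2|\mathcal F|)\big(\sqrt N+T^2\sqrt D\big).
\]
\end{lemma}

{\em Proof:} Let the vector $\phi$ list an orthonormal basis of $\mathcal U$. Then $g_f=\langle c_f,\phi\rangle$ with $\|c_f\|\le2T$. The event $\|\phi\|>T\sqrt D$ has probability at most $T^{-2}$. Put $\psi=0$ on this event and $\psi=\phi/(T\sqrt D)$ elsewhere. With $y_f=T\sqrt D\,c_f$ and $R=3T^2\sqrt D$, we can write $G_{j,f}=\langle y_f,\psi\rangle+r_{j,f}$, where
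\[
\|\psi\|\le1,\quad\|y_f\|\le R,\quad|r_{j,f}|\le R,\quad Er_{j,f}^2\le2.
\]

Given a list of $2^i$ values of $\zeta$ for each $j$, define
\[
\Sigma_i(f)=2^{-i}\sum_{j,z}G_{j,f}(z),\qquad V_i(f)^2=2^{-i}\sum_{j,z}r_{j,f}(z)^2,
\]
where $z$ runs through list $j$. Start with long lists that approximate the law of $\zeta$ so well that $|\Sigma_i(f)-\sum_jEG_{j,f}|\le1$ and $V_i(f)\le2\sqrt N$ for all $f$.

Split each list into pairs $\pi=(j,z,z')$. Apply (\ref{slab}) to the vectors $v_\pi=(\psi(z)-\psi(z'),e_\pi)/\sqrt5$, with the $2|\mathcal F|$ test vectors
\[
\big(y_f,(r_{j,f}(z)-r_{j,f}(z'))_\pi\big),\quad\big(0,(r_{j,f}(z)^2-r_{j,f}(z')^2)_\pi\big).
\]
Their norms are at most $R+2^{(i+1)/2}V_i$ and $2^{i/2}RV_i$, respectively. Keep $z$ if $\sigma_\pi=1$, and keep $z'$ otherwise. With $\Lambda=5\sqrt{10\ln(16|\mathcal F|)}$, the halved lists satisfy
\begin{align*}
|\Sigma_{i-1}-\Sigma_i|&\le\Lambda\big(2^{-i}R+2^{(1-i)/2}V_i\big),\\
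V_{i-1}^2&\le V_i^2+2^{-i/2}\Lambda RV_i.
\end{align*}
The second inequality gives $V_{i-1}\le V_i+2^{-i/2}\Lambda R/2$, so $V_i\le2\sqrt N+2\Lambda R$ at every stage. Continue until each list has one entry. Summing the first inequality over $i$ proves the lemma. \hfill$\blacksquare$

It remains to divide the word into blocks that do not interact. For this we truncate the memory of the recursion, as is done in \cite{ZCF}.

{\em Proof of Theorem \ref{upper}:} Write $\lesssim$ for inequality up to a factor $C(\ln k)^C$. Since $n\le\ln k$, this absorbs fixed powers of $n$.

Every stochastic matrix is within $1/k$, in $\|\cdot\|_1$, of a stochastic matrix whose entries are multiples of $1/(nk)$. By (\ref{Ai}) and (\ref{rho}), this replacement changes each $x_l$ by at most $n/(\alpha k)$, and it changes $x^*$ by at most $1/(\alpha k)$. So it suffices to treat these grid matrices. Let $\mathcal F$ be the set of pairs $f=(A,i)$ of a grid matrix and a page. Then $\ln(2|\mathcal F|)\lesssim1$.

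Put $L=\lceil\ln k/(1-\rho)\rceil\lesssim1$, $J=n^{\epsilon/2}$, and $T=\lceil k^{a\epsilon}\rceil$, where $a=a(\alpha)\le1/20$ is small. For $n\ge n_0(\alpha,\epsilon)$ we have $T\ge L$, and the space of Lemma \ref{approx} has dimension $D$ with
\[
\ln D\le12n^{1+\epsilon/2}\ln n+Ca\ln k\le\tfrac12\ln k.
\]

Let $y_l\in[0,1]$ be coordinate $i$ of the state obtained from $x_0$ by applying only the letters in the window $[\max(0,l-L),l-1]$. Put $Z_f=\sum_{l<k}y_l$. For every word, $|Z_f-k(\overline x_k)_i|\le2k\rho^L\le2$. Under iid uniform letters, Lemma \ref{basic} gives $|EZ_f-kx_i^*|\lesssim1$.

Mark $N=\lfloor k/(T+L)\rfloor$ free blocks of $T$ consecutive letters, each followed by $L$ letters that are not free. At most $NL+T+L$ letters are not free, and each changes $Z_f$ by at most $L$. By Proposition \ref{conc} and a union bound over $\mathcal F$, we can fix these letters so that
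\[
\big|E[Z_f\mid\text{fixed letters}]-EZ_f\big|\lesssim\sqrt{k/T}+\sqrt T,\qquad f\in\mathcal F.
\]

No window meets two free blocks. Hence $Z_f$ is now a constant plus $\sum_jG_{j,f}$, where $G_{j,f}$ is the sum of the $y_l$ whose windows meet block $j$. It is a function of that block alone and is bounded by $T+L$. All but at most $2L-2$ of these windows have length $L$ and lie inside the block.

Let $\mathcal U$ consist of the sums of a function $g\in\mathcal U_0$ over these interior windows, so that $\dim\mathcal U\le D$. There are at most $T$ interior windows, each approximated within $1/T$. Thus $G_{j,f}$ is within $2L$, in $L^2$, of a member of $\mathcal U$ that does not depend on $j$. Lemma \ref{select}, applied to $G_{j,f}/(2L)$ with $\zeta$ a uniform block, provides free blocks for which
\[
k\,|(\overline x_k-x^*)_i|\lesssim\sqrt{k/T}+T^2\sqrt D\lesssim k^{\frac12-\frac{a\epsilon}2}+k^{0.35}
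\]
for all $f\in\mathcal F$. For large $n$ this proves the theorem with $c=a/3$. \hfill$\blacksquare$

\section{Extension of the Lower Bound to Weighted Links}

Theorem \ref{upper} holds for all stochastic matrices. We now show that, for this class, its gain $c\epsilon$ has the correct order just above the threshold. The matrices used in the proof have unequal weights and self-links.

\begin{theorem}\label{weighted}
If $0<\epsilon<\frac1{10}$, $n\ge n_0(\alpha,\epsilon)$, and $k=\lceil\exp(n^{1+\epsilon})\rceil$, then
\[
k^{-\frac12-5\epsilon}\le\hat e(n,k)\le k^{-\frac12-c\epsilon}.
\]
\end{theorem}

{\em Proof:} Only the lower bound is needed. We modify the proof of Theorem \ref{lower}, with
\[
r=\lceil n^\epsilon\rceil,\quad\eta=\frac1{3r},\quad h=\Big\lfloor\frac n{2r}\Big\rfloor,\quad s=\Big\lceil\frac{2\ln k}{r\ln n}\Big\rceil.
\]
Since $s\sim2n/\ln n$, Lemma \ref{pass} applies. The pages $q_t$ are omitted, and the pool consists of all pages outside the chain. Together with the chain, choose uniformly disjoint subsets $P_1,\dots,P_r$ of the pool, each of size $h$.

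Column $p_t$ of the matrix is now indexed by two tuples $\mathbf i,\mathbf i'\in P_1\times\dots\times P_r$, chosen uniformly and independently for each $t$. It gives weight $1/3$ to $p_{t+1}$. For each $g$ with $i_g\ne i'_g$, it gives weight $\eta$ to both pages. For each $g$ with $i_g=i'_g$, it gives weight $2\eta-\eta^2$ to that page and adds $\eta^2$ to the self-link of $p_t$. The column sums to one, and its diagonal entry is $z_{\mathbf i\mathbf i'}=\eta^2|\{g:i_g=i_g'\}|$.

The other columns and $\Delta$ are defined as before, and we may again assume that the word is regular. Formulas (\ref{prod}) and (\ref{mu}) still hold. Now $K_t(u,v)=0$ unless $\theta(v)\in\{p_t,p_{t+1}\}$, and in that case
\[
(K_t)_{\mathbf i\mathbf i'}=\tfrac13\big(\tfrac23\big)^{N_{p_{t+1}}}(z_{\mathbf i\mathbf i'})^{N_{p_t}}\,\xi_{\mathbf i}\,\xi_{\mathbf i'}.
\]
Here $0^0=1$, $\xi=\bigotimes_g\xi^{(g)}$, and $\xi^{(g)}_j=(1-\eta)^{N_j}$ for $j\in P_g$.

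Every entrywise power of $z$ is a nonnegative combination of Kronecker products of $r$ factors, each equal to $I$ or $S$. Hence $K_t$ is psd, and we define $Y$ and $Y^*$ without rescaling. Then $Y^*=\frac{\alpha(1-\alpha)}n(K^*)^{\otimes s}$, where
\[
K^*_{\mathbf i\mathbf i'}=\frac{(1-\alpha)/3}{1-(1-\alpha)z_{\mathbf i\mathbf i'}}.
\]
The matrix $K^*$ is also such a combination. Its coefficients sum to its diagonal entry, which is at most one. The projection $\Pi^{\otimes r}$ annihilates every term except $I^{\otimes r}$. So with $\boldsymbol\Pi=\Pi^{\otimes rs}$ we have $\|\boldsymbol\Pi Y^*\boldsymbol\Pi\|_F\le h^{rs/2}$.

Fix a chain and one of its passages. In each interval of the passage, the fraction of pool pages activated lies in $[m/(4n),1/4]$. By Proposition \ref{conc}, with probability at least $1-2rse^{-ch}\ge\frac12$, the fraction lies in $[m/(8n),1/2]$ for every $P_g$ and every interval. On this event, the identity in (\ref{var}) gives $\|\Pi\xi^{(g)}\|^2\ge ch/r^2$. Since $N_{p_t}=0$ on a passage, P3) then gives
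\[
\prod_{t=1}^s\big\|\Pi^{\otimes r}K_t\Pi^{\otimes r}\big\|_F\ge(ch/r^2)^{rs}.
\]
Averaging over the chain and the subsets, we obtain, as in (\ref{YY}) and (\ref{emp}),
\begin{align*}
E\|Y-Y^*\|_F^2&\le8h^{2rs}\Delta^2,\\
E\|\boldsymbol\Pi Y\boldsymbol\Pi\|_F^2&\ge(ch/r^2)^{2rs}n^{-6}k^{-1}.
\end{align*}
Consequently
\[
\sqrt8\,\Delta\ge(c/r^2)^{rs}n^{-3}k^{-1/2}-h^{-rs/2}.
\]
Because $n^{rs}=k^{2+o(1)}$, the two terms on the right are $k^{-1/2-4\epsilon+o(1)}$ and $k^{-1+\epsilon+o(1)}$. The first dominates when $\epsilon<1/10$, and the theorem follows. \hfill$\blacksquare$

\section{Concluding Remarks}

For fixed $\alpha$ and horizons $k=\lceil\exp(n^\tau)\rceil$, iid activation attains the best worst-case exponent of DRPA among link-independent schedules exactly when $\tau\le1$. With weighted links, the attainable gain just above this threshold is of order $\tau-1$.

We have not determined the exact exponent for $\tau>1$, and we do not know whether the lower bound of Theorem \ref{weighted} holds for unweighted webs. It also remains to construct the words of Theorem \ref{upper} efficiently, and to locate the threshold when several pages update at once.

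\end{document}
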